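# A note on the local structure in the mean shift: a kernel estimate with the minimax $L_1$ rate for multivariate log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The anisotropic mean shift climbs a kernel density estimate in which every sample has its own positive definite matrix. How to choose these matrices was left as an open issue. We give an explicit, affine equivariant rule that solves one convex quadratic program per sample. Let the dimension $m\ge2$ be fixed, let the kernel be bounded and radially nonincreasing with a finite third moment, and let the density be log-concave up to a smooth factor bounded above and below. Then the expected $L_1$ error from $n$ samples is $O(n^{-2/(m+4)})$. The expected squared Hellinger error is $O(n^{-2/(m+1)})$ for $m\ge6$, and for $m\ge4$ after changing one exponent in the rule. Both rates are minimax, with no logarithmic factor. In contrast, if the profile is convex and the matrices are proportional to one another, both errors are at least of order $n^{-1/m}$ for the uniform distribution on a ball, whatever the scales and weights.

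*Keywords:* Mean shift; Local structure; Bandwidth matrix; Log-concave density; Minimax rate

## 1. Introduction

The mean shift [1–3] clusters data by moving each point uphill on a kernel density estimate. Let $x_1,\dots,x_n$ be i.i.d. samples from a density $f$ on $\mathbb R^m$. Li, Hu and Wu [4] formulated the algorithm for the estimate

$$
\hat f(y)=\sum_{i=1}^n w_iK_{\Sigma_i}(y-x_i),\qquad K_\Sigma(u)=(\det\Sigma)^{-1/2}\,k(u^T\Sigma^{-1}u).\tag{1}
$$

Here $k$ is the profile, the weights $w_i\ge0$ sum to one, and the positive definite matrix $\Sigma_i$ describes the local structure around $x_i$. For convex profiles, they proved that the iteration converges when $\hat f$ has finitely many critical points. Okuno [5], adapting an argument of Wang [6], recently showed that this condition always holds for the Gaussian profile. Further convergence results are given in Ref. [7].

Remark 2 of Ref. [4] raises a second question and leaves it open: how should the $\Sigma_i$ be chosen so that their freedom yields a real gain? The usual versions of the mean shift take $\Sigma_i=t_iS$, with one shape $S$ for all samples [2,3,8,9]. The theory of variable scales $t_i$ concentrates on smooth densities and on regions where the density is bounded below [10,11]. Rules for variable shapes have been proposed [4,12,13], but we know of no minimax guarantee for them.

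We study the question for log-concave densities and smooth modifications of them. These densities model clusters of any convex shape, including clusters with sharp, curved edges. Errors are measured by

$$
\|\hat f-f\|_1=\int|\hat f-f|\qquad\text{and}\qquad d_H^2(\hat f,f)=\int\Big(\sqrt{\hat f}-\sqrt f\Big)^2\le\|\hat f-f\|_1 .
$$

The following example, proved in Section 4, shows the cost of using one shape.

**Counter Example 1.** Let $f$ be uniform on a ball in $\mathbb R^m$, $m\ge2$. With probability tending to one, every estimate (1) with a convex profile and $\Sigma_i=t_iS$ has $d_H^2(\hat f,f)\ge cn^{-1/m}$. This holds even if $S$, the scales and the weights are chosen with knowledge of both $f$ and the data.

Better rates are known for other kinds of estimators. Kim and Samworth [14] proved the minimax lower bound $n^{-2/(m+1)}$ for $d_H^2$ over log-concave densities, for $m\ge2$. The maximum likelihood estimator [15] attains it up to a logarithmic factor. This was shown in Ref. [14] for $m=2,3$, and by Kur, Dagan and Rakhlin [16] for $m\ge4$. Improving on Ref. [17], the latter authors also identified the minimax $L_1$ rate as $n^{-2/(m+4)}$, up to logarithmic factors. To our knowledge, two gaps have remained:

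1. The upper and lower bounds differ by logarithmic factors.
2. For $m\ge3$, no polynomial-time estimator has been shown to attain the $L_1$ rate. The maximum likelihood estimator can be approximated in polynomial time [18], but its Hellinger bound gives only about $n^{-1/(m+1)}$ in $L_1$.

We show that the estimate (1), with equal weights and suitable matrices, closes the second gap. It also closes the first, for $m\ge2$ in $L_1$ and for $m\ge4$ in $d_H^2$. The rule for the matrices is given in Section 2, and its rates are proved in Section 3. Section 4 compares it with arbitrary estimators and with estimates of one shape. Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A *profile* is a nonincreasing function $k:[0,\infty)\to[0,\infty)$ such that $K(u)=k(|u|^2)$ is a probability density on $\mathbb R^m$ with a finite third moment.

The Gaussian, Epanechnikov and biweight kernels are included.

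**Definition 2.** Let $s\in\{3,4\}$ and $n\ge m+2$. For each $i$, let $(q_j)_{j\ne i}$ solve

$$
\text{minimize }\sum_{j\ne i}q_j^2\quad\text{subject to}\quad q_j\ge0,\quad\sum_{j\ne i}q_j=1,\quad\sum_{j\ne i}q_jx_j=x_i.\tag{2}
$$

Put

$$
n_i=\Big(\sum_{j\ne i}q_j^2\Big)^{-1},\qquad S_i=\sum_{j\ne i}q_j(x_j-x_i)(x_j-x_i)^T,\qquad \Sigma_i=n_i^{-2/(m+s)}S_i.\tag{3}
$$

If (2) is infeasible or $S_i$ is singular, let $\Sigma_i$ be $n^{-2/(m+s)}$ times the sample covariance, which is almost surely positive definite. We write $\hat f_s$ for the estimate (1) with these matrices and $w_i=1/n$.

**Remark 1.** Program (2) writes $x_i$ as the most nearly uniform convex combination of the other samples. Weights of this kind are used for covariate balancing [19], and $n_i$ is their effective sample size in the sense of Kish [20]. For $s=4$, formula (3) is Scott's rule [21] applied to the reweighted sample. At the centre of the data it reduces to the ordinary Scott's rule. Near an edge, the weights concentrate on a thin cap of the data, and the kernel flattens along the edge.

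**Remark 2.** Program (2) is a convex quadratic program. It can therefore be solved in time polynomial in $n$, $m$ and the bit length of the data [22]. Its solution is unchanged by invertible affine maps, so $\hat f_s$ is affine equivariant. For the Gaussian profile, the mean shift procedure on $\hat f_s$ is

$$
y_{j+1}=\Big(\sum_iK_{\Sigma_i}(y_j-x_i)\Sigma_i^{-1}\Big)^{-1}\sum_iK_{\Sigma_i}(y_j-x_i)\Sigma_i^{-1}x_i ,
$$

and it converges from every starting point by Refs. [4,5].

## 3. Convergence rates

**Definition 3.** For $A\ge1$, let $\mathcal F(A)$ be the set of densities $f=gf_0$, where $f_0$ is a log-concave density with covariance $S_0$, and $g\in C^2(\mathbb R^m)$ satisfies

$$
A^{-1}\le g\le A,\qquad |S_0^{1/2}\nabla g|\le A,\qquad \|S_0^{1/2}(\nabla^2g)S_0^{1/2}\|\le A .
$$

Thus $\mathcal F(1)$ is the class of all log-concave densities. For larger $A$, the densities may have many modes. For instance, take a function that is positive and $C^2$ near a convex body. Its normalized restriction to that body lies in some $\mathcal F(A)$.

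In this section $c$ and $C$ denote positive constants that depend only on $m$, $A$ and the profile. The same applies to the constants implicit in $O(\cdot)$ and $\asymp$. Our main results are the following.

**Theorem 1.** *If $m\ge2$, then*

$$
\sup_{f\in\mathcal F(A)}E\|\hat f_4-f\|_1\le Cn^{-2/(m+4)}.
$$

**Theorem 2.** *If $s=3$ and $m\ge4$, or if $s=4$ and $m\ge6$, then*

$$
\sup_{f\in\mathcal F(A)}E\,d_H^2(\hat f_s,f)\le Cn^{-2/(m+1)}.
$$

*For $(s,m)=(3,3)$ and $(4,5)$, the bound holds with an additional factor $\log n$.*

Two remarks precede the proofs.

**Remark 3.** The factor $f_0$ need not be smooth, and its support is unknown. The rule does not use $A$. For $m\ge6$, the single estimate $\hat f_4$ attains both rates.

**Remark 4.** As is usual for variable bandwidths [11], we compare $\hat f_s$ with an ideal estimate built from the population version of the rule. The population matrices play the role of Macbeath regions in cap covering [23], or of the ellipsoids of the entropic barrier [24]. Lemma 3 below is an analogue of the bound on the wet part of a convex body in Ref. [23].

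By equivariance, we may assume that $f_0$ is isotropic, that is, has mean $0$ and covariance $I$. We use one standard fact [25, Theorem 5.14; 14, Theorem 2]. Every isotropic log-concave density $Q_0$ satisfies

$$
Q_0(u)\ge c\quad(|u|\le1/9),\qquad Q_0(u)\le Ce^{-c|u|}\quad(u\in\mathbb R^m).\tag{4}
$$

Hence $f(y)\le Me^{-c|y|}$ for some $M=M(m,A)$. Let $\Omega$ be the interior of the convex set $\{f>0\}$, and put

$$
\lambda(x)=\log\big(eM/f(x)\big)\ge1\qquad(x\in\Omega).
$$

Then $|x|\le C\lambda(x)$. Let $X$ have density $f$. Functions on $\Omega$ that appear inside an expectation without an argument are evaluated at $X$. We write $\tilde y=(1,y)\in\mathbb R^{m+1}$. All cases of the two theorems have $m\ge2$ and $m+s\ge6$, which we assume from now on.

### 3.1. The population rule

Fix $x\in\Omega$. The convex function $a\mapsto\frac12E(a\cdot\tilde X)_+^2-a\cdot\tilde x$ tends to infinity along every ray from the origin. Indeed, if $a\ne0$ and $a\cdot\tilde X\le0$ almost surely, then $a\cdot\tilde x<0$. The function therefore has a minimizer, which gives an affine function $\ell_x$ with

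$$
E\big[\ell_x(X)_+\tilde X\big]=\tilde x.\tag{5}
$$

Define

$$
\Phi(x)=E\,\ell_x(X)_+^2=\ell_x(x)\ge1,\qquad S(x)=E\big[\ell_x(X)_+(X-x)(X-x)^T\big].
$$

If $q\ge0$ and $E[q(X)\tilde X]=\tilde x$, then $E[q\,(\ell_x)_+]\ge E[q\,\ell_x]=\Phi(x)$. Hence

$$
E\big(q-(\ell_x)_+\big)^2\le Eq^2-\Phi(x).\tag{6}
$$

So $(\ell_x)_+$ is the unique solution of the population version of (2). In particular, (5) determines $\ell_x$. The same computation applies to an empirical distribution.

The *chart at $x$* is the coordinate system $y=x+S(x)^{1/2}u$. In this chart, write

$$
\ell_x(y)=\Phi(x)\,a_0\cdot\tilde u,\qquad a_0=(1,\beta),\qquad F(u)=\Phi(x)\sqrt{\det S(x)}\,f(y).
$$

Then $Q(u)=(a_0\cdot\tilde u)_+F(u)$ is an isotropic probability density.

**Lemma 1.** *There are constants $r,\eta\in(0,1/4]$ such that the following hold in the chart at every $x\in\Omega$, with $\lambda=\lambda(x)$.*

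*(a) For $|u|\le2r$, we have $a_0\cdot\tilde u\ge1/2$ and $F(u)\asymp1$. In particular,*

$$
f(x)\,\Phi(x)\sqrt{\det S(x)}\asymp1.\tag{7}
$$

*(b) On the set $W=\{u:a_0\cdot\tilde u\ge-\eta|\tilde u|\}$, we have $F(u)\le Ce^{-c|u|}$.*

*(c) There is a vector $\zeta$ with $|\zeta|\le C\lambda$ such that, for $|u|\le r$,*

$$
-C|u|-C\lambda^2|u|^2\ \le\ \frac{F(u)}{F(0)}-1-\zeta\cdot u\ \le\ C\lambda^2|u|^2 .
$$

**Proof.** (a) The density $Q$ is within a factor $A^2$ of a log-concave density $Q_0$. Pass temporarily to coordinates in which $Q_0$ is isotropic. By (4), the mean of $Q$ is bounded and its covariance lies between $cI$ and $CI$.

Also by (4), we can write $Q=\varepsilon U+(1-\varepsilon)Q'$. Here $\varepsilon\in(0,1/2]$ is a constant, $U$ is uniform on the ball of radius $1/9$ about $0$, and $Q'\le2A^2Q_0$ is a density. Let $z$ be the mean of $Q'$. Jensen's inequality and (4) give

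$$
\log Q_0(z)\ge\int Q'\log Q_0\ge-2A^2\int Q_0|\log Q_0|\ge-C .
$$

By log-concavity, $Q_0\ge c$ on the ball of radius $\varepsilon/9$ about $(1-\varepsilon)z$. This point is the mean of $Q$. Returning to the chart, we obtain a constant $r\le1/4$ with

$$
Q(u)\ge c\quad(|u|\le4r),\qquad Q(u)\le Ce^{-c|u|}\quad(u\in\mathbb R^m).\tag{8}
$$

Thus $1+\beta\cdot u>0$ for $|u|\le4r$. It follows that $1/2\le1+\beta\cdot u\le3/2$ for $|u|\le2r$, which proves (a).

(b) The function $F_0(u)=F(u)/g(y)$ is log-concave. By (8) and (a), there is a constant $C_1\ge1$ with

$$
F_0(u)/F_0(0)\le C_1e^{-c|u|}\qquad\text{whenever }1+\beta\cdot u\ge1/2 .
$$

Choose $R$ with $C_1e^{-cR}\le e^{-1}$, and put $\eta=1/(4+4R)$. For $u\in W$, let $t=\min(1/4,R/|u|)$. Then

$$
1+\beta\cdot tu=1-t+t\,a_0\cdot\tilde u\ge\tfrac34-\eta(1+R)=\tfrac12 .
$$

Log-concavity gives $F_0(u)/F_0(0)\le(F_0(tu)/F_0(0))^{1/t}$. This is at most $C_1^4$ if $|u|\le4R$, and at most $e^{-|u|/R}$ otherwise.

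(c) By (a), $f(y)\ge cf(x)$ when $|u|\le2r$. All these points therefore satisfy $|y|\le C\lambda$, and so $\|S(x)\|^{1/2}\le C\lambda$. Consequently $g(y)/g(x)$ is bounded and equals $1+\zeta_1\cdot u+O(\lambda^2|u|^2)$, with $|\zeta_1|\le C\lambda$.

The concave function $\log F_0$ is bounded on $|u|\le2r$. It is therefore Lipschitz on $|u|\le r$, and it lies below a supporting plane at $0$ with bounded slope $\zeta_0$. Hence

$$
1-C|u|\le F_0(u)/F_0(0)\le1+\zeta_0\cdot u+C|u|^2 .
$$

Multiplying the two expansions proves (c), with $\zeta=\zeta_0+\zeta_1$. $\square$

We call a function *regular* if it and its first derivatives are bounded by $C$ and those derivatives are $C$-Lipschitz.

**Lemma 2.** *There is a constant $r_1\in(0,r]$ with the following property. For $x\in\Omega$, put $x_v=x+S(x)^{1/2}v$. On $|v|\le r_1$, the functions*

$$
\varphi(v)=\Phi(x_v)/\Phi(x),\qquad \Gamma(v)=S(x)^{-1/2}S(x_v)S(x)^{-1/2}
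$$

*are regular, with $1/2\le\varphi\le2$ and $I/2\preceq\Gamma\preceq2I$. Moreover, $\Phi$ is $C^2$ on $\Omega$, its Hessian is positive definite, and*

$$
\det\nabla^2\Phi\asymp\Phi^{m+2}f^2.\tag{9}
$$

**Proof.** Work in the chart at $x$, and let $|a-a_0|\le\eta$. The set $\{a\cdot\tilde u>0\}$ lies in $W$ and contains the ball $|u|\le r$. We first show that, for each fixed polynomial $P$, the function

$$
a\mapsto\int_{a\cdot\tilde u>0}PF\,du\tag{10}
$$

is bounded and Lipschitz, uniformly in $x$.

For $R\ge1$, the set $\{|u|\le R:|a\cdot\tilde u|\le\tau\}$ has volume at most $C\tau R^m$. This is clear if $\tau\ge1/4$. Suppose that $\tau<1/4$ and the set is nonempty. The first coordinate of $a$ is at least $1/2$, so the remaining coordinates have norm at least $1/(4R)$. The set then lies in a slab of width $8\tau R$, and the bound follows.

The domains in (10) for $a$ and $a'$ differ only at points of $W$ with $|a\cdot\tilde u|\le|a-a'||\tilde u|$. Summing over shells of unit width and using Lemma 1(b) proves the claim.

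It follows that $a\mapsto\int(a\cdot\tilde u)_+PF\,du$ is regular. It also follows that

$$
G(a)=\tfrac12\int(a\cdot\tilde u)_+^2F\,du
$$

has the Lipschitz Hessian $\int_{a\cdot\tilde u>0}\tilde u\tilde u^TF\,du$. By Lemma 1, this Hessian lies between $cI$ and $CI$.

We have $\nabla G(a_0)=(1,0)$. By strong convexity, for $|v|$ below a constant, the equation $\nabla G(a)=\tilde v$ has a solution $a(v)$ with $|a(v)-a_0|\le C|v|$. By the inverse function theorem, $a(v)$ is regular. The uniqueness in (5) gives $\ell_{x_v}(y)=\Phi(x)\,a(v)\cdot\tilde u$. Therefore

$$
\varphi(v)=a(v)\cdot\tilde v,\qquad \Gamma(v)=\int(a(v)\cdot\tilde u)_+uu^TF\,du-vv^T .
$$

Both functions are regular, with $\varphi(0)=1$ and $\Gamma(0)=I$. This proves the first assertion for small $r_1$.

Since $a\cdot\nabla G(a)=2G(a)$, we also have $\varphi(v)=2[a(v)\cdot\tilde v-G(a(v))]$. Thus $\nabla\varphi/2$ consists of the last $m$ coordinates of $a(v)$. Hence $\nabla^2\varphi/2$ is a principal $m\times m$ block of $(\nabla^2G)^{-1}$, and

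$$
c\,\Phi S^{-1}\preceq\nabla^2\Phi\preceq C\,\Phi S^{-1}.
$$

Taking determinants and using (7) gives (9). $\square$

The population counterpart of $n_i$ is $(n-1)/\Phi(x_i)$. Relation (9) shows that it is rarely small.

**Lemma 3.** *For $T\ge1$, we have $E\big[\lambda^4\,1\{\Phi\ge T\}\big]\le CT^{-2/(m+1)}$.*

**Proof.** For an integer $j\ge1$, let

$$
D=\{x\in\Omega:T\le\Phi<2T,\ j\le\lambda<j+1\}.
$$

On $D$ we have $f\le Ce^{-j}$ and $|x|\le Cj$. On any line, the convex function $\Phi$ has at most two monotone pieces. Each piece varies by at most $T$ within $D$. Integrating along the coordinate directions gives $\int_D|\nabla\Phi|\le Cj^{m-1}T$. So the set

$$
D_t=D\cap\{tT\le|\nabla\Phi|<2tT\}
$$

has volume at most $Cj^{m-1}/t$.

Since $\nabla\Phi$ is injective, (9) and a change of variables give

$$
\int_{D_t}f^2\le CT^{-m-2}\int_{D_t}\det\nabla^2\Phi\le CT^{-m-2}(tT)^m=Ct^mT^{-2}.
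$$

Using either the bound on $f$ or the Cauchy–Schwarz inequality, we obtain

$$
P(X\in D_t)\le Cj^m\min\big(e^{-j}t^{-1},\ t^{(m-1)/2}T^{-1}\big).
$$

Sum over $t\in2^{\mathbb Z}$, noting that $\nabla\Phi$ vanishes at no more than one point. As $m\ge2$, the terms decrease geometrically on both sides of $t=(Te^{-j})^{2/(m+1)}$. Hence

$$
P(X\in D)\le Cj^me^{-j(m-1)/(m+1)}T^{-2/(m+1)}.
$$

Multiply by $(j+1)^4$ and sum over $j$. Then sum over $T,2T,4T,\dots$. $\square$

Put $N=n-1$. Splitting the range of $\Phi$ dyadically, Lemma 3 gives, for each fixed $\rho>0$,

$$
E\big[\lambda^4\min(1,\Phi/N)^\rho\big]\le C_\rho
\begin{cases}
n^{-\rho},&\rho<2/(m+1),\\
n^{-2/(m+1)}\log n,&\rho=2/(m+1),\\
n^{-2/(m+1)},&\rho>2/(m+1).
\end{cases}\tag{11}
$$

### 3.2. The ideal estimate

Define

$$
h(x)=\big(\Phi(x)/N\big)^{1/(m+s)},\qquad \Sigma(x)=h(x)^2S(x),\qquad \omega=\frac h{1+h}\asymp\min(1,h).
$$

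In any chart, put

$$
B(u)=\varphi(u)^{-1/(m+s)}\Gamma(u)^{-1/2},\qquad \Psi(u)=B(u)u .
$$

By Lemma 2, $B$ is regular and $B(0)=I$. Therefore

$$
D\Psi(u)=I+L(u)+O(|u|^2),\tag{12}
$$

where $L$ is linear with bounded coefficients. Fix a constant $r_2\le r_1/4$ such that $\|D\Psi-I\|\le1/2$ on $|u|\le4r_2$. On that ball, $\Psi$ is injective and $|u|\le2|\Psi(u)|$. Its image contains the ball of radius $2r_2$.

The truncated kernel and the ideal estimate are

$$
K^*(x,y)=K_{\Sigma(x)}(y-x)\,1\{|S(x)^{-1/2}(y-x)|\le r_2\},\qquad \bar f(y)=\frac1n\sum_iK^*(x_i,y).
$$

By Lemma 1(a), $\bar f$ vanishes outside $\Omega$. If $Z$ has density $K$, Markov's inequality gives

$$
1-\int K^*(x,y)\,dy=P\big(h(x)|Z|>r_2\big)\le C\omega(x)^3.\tag{13}
$$

For $y\in\Omega$, let $b(y)=E\bar f(y)/f(y)-1$ be the relative bias.

**Lemma 4.** *At every point of $\Omega$,*

$$
|b|\le C,\qquad -C\omega-C\lambda^2\omega^2\le b\le C\lambda^2\omega^2,\qquad \operatorname{Var}\bar f\le Cf^2h^s.\tag{14}
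$$

*Moreover,*

$$
E|b|\le CE[\lambda^2\omega^2],\qquad E[\omega|b|]\le CE[\lambda^2\omega^3].\tag{15}
$$

**Proof.** Fix $y\in\Omega$, and write $h=h(y)$, $\lambda=\lambda(y)$ and $x=y+S(y)^{1/2}u$. Suppose that $K^*(x,y)\ne0$. Lemma 2, applied at $x$, gives $S(y)\succeq S(x)/2$, and so $|u|\le2r_2$. We may therefore substitute $w=\Psi(u)$ in the chart at $y$. This gives

$$
1+b(y)=\int_Vh^{-m}K(w/h)J(w)\,dw,\qquad J(w)=\frac{F(u)}{F(0)}\,\frac{\det B(u)}{\det D\Psi(u)} .
$$

The domain $V$ is defined by $\varphi(u)^{1/(m+s)}|w|\le r_2$. It lies between the centred balls of radii $r_2/2$ and $2r_2$.

On the larger ball, $0\le J\le C$, which gives $|b|\le C$. We also have $u=w+O(|w|^2)$. By (12) and Lemma 1(c), there is a vector $\zeta'$ with

$$
-C|w|-C\lambda^2|w|^2\le J(w)-1-\zeta'\cdot w\le C\lambda^2|w|^2 .
$$

Replace $V$ by the larger ball for an upper bound, and by the smaller ball for a lower bound. In both cases the linear term integrates to zero. The kernel mass outside the smaller ball is at most $Ch$. Thus

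$$
-Ch-C\lambda^2h^2\le b(y)\le C\lambda^2h^2 .
$$

Together with $|b|\le C$, this proves the second part of (14).

By Lemma 2 and (7), $K^*(x,y)\le Ch^{-m}\Phi(y)f(y)$. Hence

$$
\operatorname{Var}\bar f(y)\le\frac1n\Big(\sup_xK^*(x,y)\Big)E\bar f(y)\le C\frac{\Phi(y)}{nh^m}f(y)^2\le Cf(y)^2h^s .
$$

The lower bound on $b$ in (14) is only of first order, because $f_0$ may have kinks. To prove (15), we use $|b|=2b_+-b$ and bound the signed averages. First, (13) gives

$$
-Eb=1-\int E\bar f\le CE\omega^3 .
$$

Second,

$$
-E[\omega b]=\int f(x)\Big[\omega(x)-\int K^*(x,y)\,\omega(y)\,dy\Big]dx .
$$

In the chart at $x$, put $\psi=\varphi^{1/(m+s)}$. Then

$$
\frac{\omega(x_v)}{\omega(x)}=\frac{\psi(v)\,(1+h(x))}{1+h(x)\psi(v)},
$$

which is regular in $v$, uniformly in $h(x)$. In this chart $K^*(x,\cdot)$ is symmetric, has mass at least $1-C\omega(x)^3$, and has second moment at most $C\omega(x)^2$. So the bracket is at most $C\omega(x)^3$, and $-E[\omega b]\le CE\omega^3$. Both parts of (15) now follow from $b_+\le C\lambda^2\omega^2$. $\square$

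### 3.3. The sample rule

**Lemma 5.** $E\|\hat f_s-\bar f\|_1\le CE\omega^3$.

**Proof.** Fix $i$ and condition on $x_i=x\in\Omega$. Let $u_j$, $j\ne i$, be the other samples in the chart at $x$. They have density $F/\Phi(x)$. Put

$$
\kappa=N/\Phi(x),\qquad F_N[\phi]=\kappa^{-1}\sum_{j\ne i}\phi(u_j).
$$

Then $F_N[\phi]$ has mean $\int\phi F$ and variance at most $\kappa^{-1}\int\phi^2F$.

Let $\Delta$ be the sum of $|F_N[\phi]-\int\phi F|$ as $\phi$ runs over the entries of

$$
(a_0\cdot\tilde u)_+\tilde u\tilde u^T,\qquad 1\{|u|\le r\}\,\tilde u\tilde u^T,\qquad 1_W(u)\,|\tilde u|^3 .
$$

All these functions vanish outside $W$, so Lemma 1(b) gives $E\Delta\le C\kappa^{-1/2}$.

Suppose that $\Delta\le c_0$, where $c_0$ is a small constant. Consider the convex function

$$
G_N(a)=\tfrac12F_N\big[(a\cdot\tilde u)_+^2\big].
$$

The samples with $|u_j|\le r$ make it $c$-strongly convex on $|a-a_0|\le\eta$. Also, $|\nabla G_N(a_0)-(1,0)|\le\Delta$. Hence there is $\hat a$ with

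$$
\nabla G_N(\hat a)=(1,0),\qquad |\hat a-a_0|\le C\Delta .
$$

The weights $q_j=\kappa^{-1}(\hat a\cdot\tilde u_j)_+$ are then feasible for (2). They are optimal by the empirical version of (6). Therefore

$$
\frac\kappa{n_i}=\sum_jq_j\,\hat a\cdot\tilde u_j=\hat a\cdot(1,0)=1+O(\Delta).
$$

Furthermore, $|(\hat a\cdot\tilde u)_+-(a_0\cdot\tilde u)_+|\le C\Delta\,1_W(u)|\tilde u|$, and so

$$
S(x)^{-1/2}S_iS(x)^{-1/2}=F_N\big[(\hat a\cdot\tilde u)_+uu^T\big]=I+O(\Delta).
$$

Thus $S_i$ is nonsingular, and

$$
(1+\varepsilon)^{-1}\Sigma(x)\preceq\Sigma_i\preceq(1+\varepsilon)\Sigma(x)\qquad\text{with }\varepsilon=C\Delta .
$$

Since $k$ is nonincreasing, both $K_{\Sigma_i}$ and $K_{\Sigma(x)}$ dominate $(1+\varepsilon)^{-m}K_{\Sigma(x)/(1+\varepsilon)}$. Their $L_1$ distance is therefore at most $2m\varepsilon$. If instead $\Delta>c_0$, the distance is at most $2\le2\Delta/c_0$. Hence

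$$
E\big[\|K_{\Sigma_i}-K_{\Sigma(x)}\|_1\mid x_i=x\big]\le C\min(1,\kappa^{-1/2})\le C\omega(x)^3,
$$

because $\kappa^{-1/2}=h(x)^{(m+s)/2}$ and $m+s\ge6$. Add the truncation error (13), and average over $x_i$ and $i$. $\square$

**Proof of Theorem 1.** Let $s=4$. By (14), at each $y\in\Omega$,

$$
E|\bar f(y)-E\bar f(y)|\le Cf(y)\min\big(1,h(y)^2\big).
$$

Combining this with (15) and Lemma 5 gives

$$
E\|\hat f_4-f\|_1\le CE\omega^3+CE\omega^2+E|b|\le CE[\lambda^2\omega^2].
$$

Now apply (11) with $\rho=2/(m+4)<2/(m+1)$. $\square$

**Proof of Theorem 2.** The triangle inequality gives

$$
d_H^2(\hat f_s,f)\le2\|\hat f_s-\bar f\|_1+2d_H^2(\bar f,f).
$$

Lemma 5 bounds the first term. For the second, we bound $(\sqrt{\bar f}-\sqrt f)^2$ by $\bar f+f$ where $h\ge1$, and by $(\bar f-f)^2/f$ where $h<1$. Since $s\ge3$, (14) yields

$$
E\,d_H^2(\bar f,f)\le CE\omega^3+Eb^2 .
$$

Also by (14), $|b|\le C\omega+C\lambda^2\omega^2\le C\lambda^2\omega$. Hence $b^2\le C\omega|b|+C\lambda^4\omega^3$. Using (15), we conclude that

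$$
E\,d_H^2(\hat f_s,f)\le CE[\lambda^4\omega^3].
$$

Apply (11) with $\rho=3/(m+s)$. This exponent exceeds $2/(m+1)$ exactly when $m>2s-3$, and equals it when $m=2s-3$. $\square$

## 4. Comparisons

In this section the constants depend only on $m$.

### 4.1. Arbitrary estimators

**Corollary 1.** *Let the infimum range over all estimators $\check f$, and the supremum over all log-concave densities on $\mathbb R^m$. Then*

$$
\inf_{\check f}\sup_fE\|\check f-f\|_1\asymp n^{-2/(m+4)}\quad(m\ge2),
$$

$$
\inf_{\check f}\sup_fE\,d_H^2(\check f,f)\asymp n^{-2/(m+1)}\quad(m\ge4).
$$

**Proof.** The upper bounds are Theorems 1 and 2 with the Gaussian profile. The Hellinger lower bound is Theorem 1 of Ref. [14].

The $L_1$ lower bound follows from a standard construction (compare Ref. [16]). Tile $[0,1]^m$ by cubes $z_j+[0,t]^m$, where $t=\lceil n^{1/(m+4)}\rceil^{-1}$. Fix a smooth function $\chi\ne0$ with integral zero, supported in $(0,1)^m$. Add to the standard normal density the perturbation

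$$
\varepsilon t^2\sum_j\sigma_j\,\chi\big((y-z_j)/t\big),\qquad\sigma_j=\pm1 .
$$

Its $C^2$ norm is $O(\varepsilon)$, so for a small constant $\varepsilon$ all the resulting densities are log-concave. Changing one sign changes the density on one cube only. The change has $L_1$ norm of order $t^{m+2}$ and squared Hellinger size at most $1/n$. Assouad's lemma [26] gives a risk of at least $ct^{-m}t^{m+2}=ct^2$. $\square$

### 4.2. One shape, weighted or unweighted

We now prove Counter Example 1.

**Theorem 3.** *Let $m\ge2$, and let $f$ be uniform on the unit ball $\mathbb B$. With probability tending to one,*

$$
\|\hat f-f\|_1\ge d_H^2(\hat f,f)\ge cn^{-1/m}
$$

*holds simultaneously for all estimates (1) with a convex profile, arbitrary weights, and $\Sigma_i=t_iS$, where $t_i>0$ and $S$ is positive definite.*

**Proof.** Write $H=d_H^2(\hat f,f)$, and write $p(U)=\int_Up$ for a density $p$. The triangle inequality in $L_2(U)$ gives

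$$
\hat f(U)\le2f(U)+2H,\qquad f(U)\le2\hat f(U)+2H.\tag{16}
$$

Let $U_t=\{y\in\mathbb R^m:|y|\ge1-t\}$, so that $f(U_t)\le mt$. Apply Chernoff's bound at dyadic values of $t$. With probability tending to one, every $U_t$ with $t\ge n^{-3/4}$ contains at most $4mnt$ samples. The rest of the proof is deterministic on this event, for large $n$.

*(1) A boundary layer that is far from the samples.* Scale $S$ so that its largest eigenvalue is $1$, with unit eigenvector $e$. Put $\|z\|=|S^{-1/2}z|$. Then $\|z\|\ge|z|$ and $\|e\|=1$.

Let $\theta$ be a small constant. Let $L\le1$ be the largest number such that $\{\|z\|\le L\}$ has volume at most $\theta/n$. Then $L\ge c(\theta/n)^{1/m}$. For a constant $\varepsilon\le1/4$, put

$$
\delta=\varepsilon L,\qquad Y_0=\{y\in\mathbb B:y+\delta e\notin\mathbb B\}\subset U_\delta .
$$

The set $Y_0$ has volume at least $c\delta$. It meets every line parallel to $e$ in length at most $\delta$.

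The ellipsoid $\{\|y-x_i\|\le L\}$ can meet $Y_0$ only if $x_i\in U_{2L}$. This holds for at most $8mnL$ samples. The projection of each ellipsoid on $e^\perp$ has volume at most $C\theta/(nL)$. So the ellipsoids together cover volume at most $C\theta\delta$ of $Y_0$. Fix $\theta$ small, independently of $\varepsilon$. The uncovered part $Y$ of $Y_0$ then satisfies

$$
f(Y)\ge c\varepsilon L.\tag{17}
$$

*(2) The estimate changes little across this layer.* Monotonicity and unit mass give $K(u)\le C|u|^{-m}$. Convexity gives $|k'(t)|\le2k(t/2)/t$ for the one-sided derivatives. So the local Lipschitz constant of $K$ at $u\ne0$ is at most $C|u|^{-m-1}$. This bound is invariant under rescaling of the kernel. Hence $K_i(y)=K_{t_iS}(y-x_i)$ satisfies, whatever $t_i$ is,

$$
|\partial_eK_i(y)|\le C(\det S)^{-1/2}\|y-x_i\|^{-m-1}.
$$

Let $d_i=1-|x_i|$ and $R_i=(L+d_i)/3$. For $y\in Y$, we have $\|y-x_i\|\ge\max(L,d_i-\delta)\ge R_i$. Along the segment from $y$ to $y+\delta e$, this distance falls by at most a factor of two. Integrate along the segment, and then over $Y$ in the variable $u=S^{-1/2}(y-x_i)$. The fibres in direction $e$ still have length at most $\delta$, so

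$$
K_i(Y)-K_i(Y+\delta e)\le C\delta^2\int_{\mathbb R^{m-1}}\max(R_i,|u'|)^{-m-1}du'\le\frac{C\delta^2}{(L+d_i)^2}.\tag{18}
$$

*(3) Summing with the weights.* If $d_i\le t$, symmetry of the kernel gives $K_i(U_t)\ge1/2$. By (16), $\sum_{d_i\le t}w_i\le4(mt+H)$. Using this at $t=L,2L,4L,\dots$, we get

$$
\sum_i\frac{w_i}{(L+d_i)^2}\le\frac{C(L+H)}{L^2}.
$$

Since $Y+\delta e$ lies outside $\mathbb B$, we have $\hat f(Y+\delta e)\le H$. So (18) yields $\hat f(Y)\le H+C\varepsilon^2(L+H)$. By (16) and (17),

$$
c\varepsilon L\le CH+C\varepsilon^2L .
$$

Taking $\varepsilon$ to be a small constant gives $H\ge cL\ge cn^{-1/m}$. $\square$

Thus, with a convex profile, estimates of one shape miss the log-concave minimax rate by a power of $n$. This happens for $m\ge5$ in $L_1$, and in every dimension covered by Theorem 2 in $d_H^2$.

## 5. Conclusion and discussions

We have given an explicit choice of the local structure matrices of Ref. [4]: write each sample as the most nearly uniform convex combination of the others, and apply Scott's rule to that combination. Over the log-concave densities, and over the larger classes $\mathcal F(A)$, the resulting kernel estimate attains the minimax $L_1$ rate for $m\ge2$. With the exponent $s=3$, it attains the minimax Hellinger rate for $m\ge4$. In the dimensions listed after Theorem 3, and for convex profiles, weights and variable scales cannot replace variable shapes.

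These results concern the density estimate on which the mean shift runs. They do not bound the number or the positions of its modes. The dependence of the constants on $m$ has not been optimized, and we have not tested the rule numerically. General mixtures of log-concave densities are not covered, since their edges may lie inside the convex hull of the data. Finding a local version of (2) that detects such edges is a natural next problem.
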